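# Cost-Effective Incentive Allocation via Adaptive Logging: The Minimax Exponent for Hölder Rules of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many customers a marketer must experiment on to allocate a scalar incentive under an average budget. Customers are i.i.d. with features in $[0,1]^d$, and the mean response is nondecreasing in the incentive and otherwise arbitrary. The learned policy need not be smooth, but must come within $\varepsilon$ of the best feasible mixture of $\beta$-Hölder rules. One batch of logs requires $\varepsilon^{-3-d/\beta}$ customers, up to a logarithm. We prove that adaptive logging requires $\varepsilon^{-2-D+o(1)}$ customers, where

$$D=\max\Big\{\frac d\beta,\ 1+\frac d\beta\cdot\frac{d-1}{d+1}\Big\},$$

for every $d\ge1$ and $\beta>0$. Polylogarithmically many campaigns come arbitrarily close to this exponent. Adaptivity thus removes the polynomial cost of having many incentive levels exactly when $\beta\le 2d/(d+1)$. Beyond that threshold, the lower bound rests on a random surface that stays hidden from every adaptive design.

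## 1 Introduction

Learning from logged bandit feedback becomes harder as the number of actions grows, because each record shows the outcome of a single action (Swaminathan and Joachims 2015). Marketing has a natural remedy: a larger coupon does not make a purchase less likely. Lopez et al. (2020) combined this monotonicity with a budget constraint and called the problem *cost-effective incentive allocation*. They argued that monotonicity should greatly reduce the dependence on the number of actions, and left its quantification for rich function classes open. They also noted that a firm usually has several logging policies to draw on.

We study this question for the final goal, which is the allocation itself. The benchmark is the class of $\beta$-Hölder allocation rules, and we assume nothing about how the response varies with the features. At accuracy $\varepsilon$ there are effectively $1/\varepsilon$ incentive levels and $\varepsilon^{-d/\beta}$ customer cells of side $\gamma=\varepsilon^{1/\beta}$. A single batch must pay $\varepsilon^{-2}$ customers for every level in every cell.

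Our main result is that, for i.i.d. customers, adaptive logging reduces the number of levels paid for to

$$(1/\varepsilon)^{(1-\theta/\beta)_++o(1)},\qquad \theta=\frac{2d}{d+1},$$

and no further. The interesting case is $d\ge2$ and $\beta>\theta$, which includes all twice differentiable rules. There the answer lies strictly between the generic upper bound and the classical lower bounds. For $d=3$ and $\beta=2$, these bounds have exponents $4.5$ and $3.5$, and the true exponent is $3.75$.

The threshold comes from guessing tangent planes. A random plane stays within $w$ of the target rule on one cell with probability about $w(w/\gamma)^d$. Among $\gamma^{-d}$ cells, one guess is right once $w\approx\gamma^\theta$. Exploring a slab of that width costs $w/\varepsilon$ levels. Our algorithm makes these rare correct guesses sufficient, even among many misleading ones. Our lower bound shows that pooling weak evidence across cells cannot improve the exponent.

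Sections 2 and 3 cover earlier work and the protocol. Section 4 states the theorem, Section 5 gives the algorithm, and Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 Related Work

**Incentive Allocation.** Lopez et al. (2020) estimate a monotone response and enforce the budget by bisection on a Lagrange multiplier. We reuse that bisection. Their guarantees concern estimation error, whereas ours concern the value of the policy. Rounding actions in one direction to exploit monotonicity is familiar from posted pricing (Kleinberg and Leighton 2003).

**Contextual Bandits with Continuous Actions.** Cesa-Bianchi et al. (2017) obtain regret $\tilde O(T^{(d+2)/(d+3)})$ against Lipschitz rules. They observe that the lower bound of Slivkins (2014) does not seem to apply to this benchmark. For Lipschitz losses, applying Krishnamurthy et al. (2020) to a net of Hölder rules gives $\tilde O(T^{(D_0+1)/(D_0+2)})$ with $D_0=1+d/\beta$. Both upper bounds allow adversarial data. The classical lower-bound constructions, a hidden bump (Kleinberg 2004) and Assouad's cube (Tsybakov 2009), give $\max\{1,d/\beta\}$ in place of $D_0$. Eldowa and Gaillard (2026) treat Hölder rules under the richer two-point feedback. We determine the exponent for one-point feedback and i.i.d. data, with emphasis on $\beta>1$.

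**Hidden Geometric Structures.** Arias-Castro et al. (2008) hide a path from a non-adaptive observer by making it unpredictable at many scales. Our prior follows that principle, but must hide a surface from an adaptive observer. Proposition 5 uses the multilinear approach to plane transforms of Drury (1984). Proposition 6 uses the near-orthogonality of oscillating ridge functions, as in Candès (1999). Our tournament is in the spirit of Aldous and Vazirani (1994).

## 3 Background: Batch and Adaptive Learning from Bandit Feedback

Customers $x_1,x_2,\dots$ are drawn independently from an unknown law $P$ on $\mathcal X=[0,1]^d$. Customer $t$ receives an incentive $y_t\in[0,1]$ drawn from a logging policy $\rho_t(\cdot\mid x_t)$. The reward $r_t\in[0,1]$ is drawn from a fixed conditional law with measurable mean $f(x_t,y_t)$.

The logging policy may depend on earlier data and on a random seed. A *campaign* is a block of consecutive customers during which it ignores the rewards of that block. Batch learning is the case of one campaign.

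After $n$ customers, the procedure returns a possibly randomized policy $\hat\pi$. The value, spend and profit of a policy $\pi$ are

$$V(\pi)=\mathbb E f(x,y),\qquad B(\pi)=\mathbb E\,y,\qquad V_\lambda(\pi)=V(\pi)-\lambda B(\pi),$$

where $x\sim P$ and $y\sim\pi(\cdot\mid x)$.

## 4 Cost-Effective Allocation with Smooth Rules

**Assumption 1.** *Monotone response.* For every $x$, the map $y\mapsto f(x,y)$ is nondecreasing.

**Assumption 2.** *Budget and benchmark.* The budget is a fixed $m\in(0,1)$. Let $j=\lceil\beta\rceil-1$. The class $\Pi_\beta$ consists of the rules $\pi:\mathcal X\to[0,1]$ whose partial derivatives of orders $1,\dots,j$ are bounded by $1$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $1$. The benchmark $V^*$ is the supremum of $V$ over finite mixtures of such rules with $B\le m$.

A procedure is *$\varepsilon$-accurate* if $\mathbb E B(\hat\pi)\le m$ and $\mathbb E V(\hat\pi)\ge V^*-\varepsilon$ on every instance satisfying Assumption 1. Let $n_{\rm ad}(\varepsilon)$ be the least sample size of such a procedure, and $n_{\rm batch}(\varepsilon)$ the least sample size with one campaign. For a fixed $\lambda\ge0$, define also

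$$\mathrm{Reg}_T=T\sup_{\Pi_\beta}V_\lambda-\mathbb E\sum_{t\le T}(r_t-\lambda y_t).$$

**Theorem 1.** Let $d\ge1$, $\beta>0$ and $\eta>0$, and put

$$\theta=\frac{2d}{d+1},\qquad D=\frac d\beta+\Big(1-\frac\theta\beta\Big)_+ .$$

Under Assumptions 1 and 2, the following hold for all small $\varepsilon$ and large $T$.

(a) $c\,\varepsilon^{-3-d/\beta}\le n_{\rm batch}(\varepsilon)\le C\varepsilon^{-3-d/\beta}\log(1/\varepsilon)$.

(b) $c\,\varepsilon^{-2-D+\eta}\le n_{\rm ad}(\varepsilon)\le C\varepsilon^{-2-D-\eta}$. The upper bound is attained with $(\log(1/\varepsilon))^C$ campaigns.

(c) For every fixed $\lambda$, some procedure has $\mathrm{Reg}_T\le CT^{\frac{D+1}{D+2}+\eta}$ on all instances. For $\lambda=1/2$, every procedure has $\mathrm{Reg}_T\ge cT^{\frac{D+1}{D+2}-\eta}$ on some instance.

The lower bounds hold even when $P$ is uniform, rewards are binary, and $f$ is $1$-Lipschitz in $y$.

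*Proof.* See Appendix G. ∎

Part (a) uses standard arguments and serves as the reference point. Throughout, $c$ and $C$ are positive constants depending only on $d,\beta,m,\lambda,\eta$ and the depth $J$ introduced below. We first reduce the budget constraint to profit maximization.

**Proposition 1.** Let $\varepsilon\le m/2$. Suppose that, given $\lambda\in[0,1/m]$, a routine returns a policy $\sigma$ with $V_\lambda(\sigma)\ge\sup_{\Pi_\beta}V_\lambda-\varepsilon$, and estimates $B(\sigma)$ within $\varepsilon$. Then $O(\log(1/\varepsilon))$ calls yield a policy with $B\le m-\varepsilon$ and $V\ge V^*-C\varepsilon$.

*Proof.* See Appendix A. ∎

## 5 Policy Optimization via Tournaments of Local Guesses

Split $\mathcal X$ into $N=2^{dH}$ dyadic cells of side $\gamma=2^{-H}$, with centers $\bar x_i$. Write $|Q|$ for the number of cells in a dyadic cube $Q$. The cube has *height* $h$ if its side is $2^h\gamma$. Set

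$$\varepsilon=\gamma^\beta,\qquad \alpha=\min(\beta,\theta),\qquad w=\gamma^\alpha .$$

For the analysis, fix a target rule $\pi\in\Pi_\beta$.

### Local guesses and windows

A *guess* in cell $i$ is an affine function $a(x)=a_0+A\cdot(x-\bar x_i)$ with $a_0\in w\mathbb Z\cap[0,1]$. Its slope lies in $(w/\gamma)\mathbb Z^d\cap[-1,1]^d$ if $\alpha>1$, and is zero otherwise. Rounding the value and, if $\alpha>1$, the gradient of $\pi$ at $\bar x_i$ gives the *true guess* $a_i^*$. It is within $Cw$ of $\pi$ on the cell.

Let cells $i,i'$ lie in a cube $Q$ of side $u\gamma$. Since $\alpha\le\beta$ and $\alpha<2$, Taylor's theorem gives

$$|a^*_{i'}(\bar x_{i'})-a_i^*(\bar x_{i'})|\le Cu^\alpha w .$$

If $\alpha>1$, the two slopes differ by at most $Cu^{\alpha-1}w/\gamma$. Given $a_i^*$, the number of possibilities for $a_{i'}^*$ is therefore at most

$$C_Wu^{\alpha+d(\alpha-1)_+}\le C_Wu^d=C_W|Q|$$

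for a constant $C_W$. The inequality is where $\alpha\le\theta$ is used.

A *window family* on $Q$ assigns each of its cells at most $C_W|Q|$ guesses. It is *correct* if every window contains the true guess. By the bounds above, any guess in any cell of $Q$ generates a window family on $Q$, which is correct if that guess is true. The set of all guesses is a correct family on $\mathcal X$, after enlarging $C_W$.

### The tournament

Suppose each cell has a fixed, unknown set of *good* guesses, and a query reveals whether a guess is good. A *step* consists of up to $M$ simultaneous queries per cell. Given integers $J,q\ge1$ and $\Lambda\ge\log(4HN)$, put $h_0=\lceil H/J\rceil$ and $M=\lceil4C_W2^{dh_0}q\rceil$.

The procedure Search takes a cube $Q$ of height $h$ and a window family on it. If $h\le h_0$, it queries every guess in every window. Otherwise it performs $\lceil4H\Lambda\rceil$ independent repetitions of the following.

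1. Each cell queries $M$ independent uniform guesses from its window and nominates the first good one, if any.
2. For heights $1,\dots,h-h_0$ in turn, each subcube of that height calls Search once for every nominee of its children, using the windows generated by that nominee. It nominates one whose call has the highest score.

The *score* of a call is the number of cells in which it, including its subcalls, queried a good guess.

**Proposition 2.** Let $S$ be the set of cells whose true guess is good. Search on $\mathcal X$ takes at most $(C\Lambda^3)^J$ steps. With probability at least $1-Ne^{-\Lambda}$, its score is at least $|S|-JN/q$.

*Proof.* See Appendix B. ∎

The cells counted in the score need not lie in $S$. If a true nominee is likely to be defeated, its rivals are equally useful and easy to find.

### From guesses to policies

We call a guess good when an experiment in the slab of width $Cw$ around it finds a local improvement of the current policy. Repeated tournaments then give the following.

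**Proposition 3.** Fix $J$, let $\delta\in(0,1)$, and let $\Lambda\ge C\log(1/(\varepsilon\delta))$. Starting from any policy, a procedure using

$$n(\varepsilon)=\big\lceil\Lambda^C\varepsilon^{-2-D-d/(\beta J)}\big\rceil$$

customers returns $\sigma$ with $V_\lambda(\sigma)\ge\sup_{\Pi_\beta}V_\lambda-C\varepsilon$, with probability at least $1-\delta$. One version uses at most $\Lambda^C$ campaigns. A fully sequential version loses at most $C(\varepsilon+\delta)n(\varepsilon)$ expected profit relative to the starting policy. The constants are uniform over bounded $\lambda$.

*Proof.* See Appendix C. ∎

## 6 Lower Bounds via Hidden Surfaces

### The hard instances

Let $\psi$ be the $d$-th derivative of a nonzero smooth function supported in $[-1,1]$, scaled so that $|\psi|,|\psi'|\le1$. It integrates to zero, so there are points $\zeta_\pm$ with $\pm\psi(\zeta_\pm)>0$.

Fix $J$ and a large multiple $R$ of $4$. We build a tree of cubes with root $\mathcal X$. The children of a level-$j$ node are the grid cubes of side $R^{-j-1}$ inside its concentric half. Level-$J$ nodes are *cells*, and their concentric halves are *cores*. Put $\gamma=R^{-J}$ and $\varepsilon=c_0\gamma^\beta$ for a small constant $c_0$.

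For a node $U$ with center $x_U$ and side $l_U$, let $\chi_U$ be a rescaled copy of a fixed smooth cutoff, supported inside $U$ and equal to one on its concentric half. Each internal node carries an affine function

$$\ell_U(x)=c_0\,l_U^\beta\big(h_U+A_U\cdot(x-x_U)/l_U\big),\qquad (h_U,A_U)\in[-1,1]^{d+1}.$$

Let $m_0=\min(m,1-m)$ and $|y_0-m|\le m_0/4$. Define

$$\pi_0=y_0+\sum_{U\text{ internal}}\chi_U\ell_U,\qquad g(x,y)=\varepsilon\,\psi\Big(\frac{y-\pi_0(x)}\varepsilon\Big)\mathbf 1\{x\text{ lies in a core}\}.$$

Each cell carries a sign $s_i$, and $s(x)$ denotes the sign of the cell containing $x$. We take $P$ uniform and

$$f(x,y)=\tfrac14+\tfrac y2+\tfrac14s(x)g(x,y).$$

This response is increasing and $1$-Lipschitz in $y$. We let the learner observe $\xi\in\{\pm1\}$ with mean $s(x)g(x,y)$. It can then simulate a binary reward with conditional mean $\frac14+\frac y2+\frac\xi4$, so lower bounds for this observation model suffice.

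Define the *gain* of a policy by $G(\pi)=\mathbb E[s(x)g(x,y)]$. Then

$$V(\pi)=\tfrac14+\tfrac12B(\pi)+\tfrac14G(\pi).\tag{1}$$

Consider $\pi_s=\pi_0+\varepsilon\sum_i\zeta_{s_i}\chi_i$. At each level, its summands have disjoint supports and their sum has Hölder norm $O(c_0)$. For small $c_0$, therefore, $\pi_s\in\Pi_\beta$. Moreover, $\pi_s$ and the support of $g$ lie within $m_0/2$ of the level $y=m$. The cores have total volume $2^{-d(J+1)}$, so

$$G(\pi_s)\ge c_1\varepsilon\tag{2}$$

for a constant $c_1>0$.

**Proposition 4.** Take $J=1$, $\pi_0\equiv y_0$ and independent uniform signs. If $n\le c\,\varepsilon^{-2-d/\beta}$, every procedure has $\mathbb EG(\hat\pi)\le c_1\varepsilon/4$. For a one-campaign procedure, the same holds for some $y_0$ whenever $n\le c\,\varepsilon^{-3-d/\beta}$.

*Proof.* See Appendix D. ∎

### Two geometric inequalities

For $\mathcal T\subset\mathbb R^d\times\mathbb R$ and $F\subset\mathbb R^d$, write $\mathcal T\cap F$ for the part of $\mathcal T$ above $F$. The first inequality limits how well any design can align with a random plane.

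**Proposition 5.** Let $\rho$ be a measure on $\mathbb R^d\times\mathbb R$ whose $x$-marginal is at most Lebesgue measure. Let $\phi$ be measurable, let $(h,A)$ have density at most $C$, and put

$$\mathcal T=\{(x,y):|y-\phi(x)-h-A\cdot x|\le(d+2)\varepsilon\},\qquad\varepsilon\le\tfrac12 .$$

For every cube $F$ of side $b\le1$,

$$\mathbb E\,\rho(\mathcal T\cap F)^{d+1}\le C\varepsilon^{d+1}b^{d^2}\log(1/\varepsilon).$$

The second shows that averages of oscillating ridges cancel for *arbitrary* bounded weights. We will apply it to weights produced by adaptive sampling.

**Proposition 6.** Let $(h,A)$ be uniform on $[-1,1]^{d+1}$, let $\kappa\ge1$, and let $\omega(h,A)$ be bounded. Put

$$\mu(x,y)=\mathbb E[\omega\,\psi(y-\kappa h-A\cdot x)],\qquad \mathcal T=\{|y-\kappa h-A\cdot x|\le d+2\}.$$

For every finite measure $\nu$ on $\mathbb R^{d+1}$ and every $\tau>0$,

$$\int\mu^2d\nu\le\frac C\kappa\Big(\tau\,\mathbb E\omega^2+\|\omega\|_\infty^2\,\tau^{-d}\,\mathbb E\sum_F\nu(\mathcal T\cap F)^{d+1}\Big),$$

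where $F$ ranges over the unit grid cubes of $\mathbb R^d$.

*Proof of Propositions 5 and 6.* See Appendix E. ∎

### Hiding the surface from adaptive designs

**Proposition 7.** Let $\beta\ge\theta$, $J\ge3d$ and $y_0=m$. Draw all $(h_U,A_U)$ and all signs independently and uniformly. If

$$n\le R^{-3d}\,\varepsilon^{-3}\,\gamma^{-(d-\theta)},$$

then $\mathbb EG(\hat\pi)\le o(\varepsilon)$ as $R\to\infty$, uniformly over adaptive procedures.

*Proof.* See Appendix F. ∎

## 7 Discussion

Monotonicity makes a continuum of incentives learnable from one batch, but that batch pays for every resolvable level. Adaptive logging removes this cost at the level of exponents when $\beta\le2d/(d+1)$. For smoother rules, the saving is limited by the chance of guessing a tangent plane.

The result has several limits. It identifies exponents only, and our constants grow quickly as $\eta$ decreases. The budget binds the returned policy and not the experiments. The returned policy need not be smooth, and the upper bounds use i.i.d. customers. We do not treat vector-valued incentives, for which the determinant integral behind Proposition 5 is more singular.

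## Appendix A: Proof of Proposition 1

Call $(\lambda,\sigma)$ admissible if $V(\sigma)\ge V^*+\lambda(B(\sigma)-m)-\varepsilon$. The routine returns admissible pairs. The pair $(0,\sigma\equiv1)$ is admissible by monotonicity, and $(1/m,\sigma\equiv0)$ is admissible because $V^*\le1$.

Start with these two endpoints and bisect on $\lambda$. Keep the estimated spend above $m-2\varepsilon$ at the left endpoint and at most $m-2\varepsilon$ at the right one. Once the multipliers differ by at most $\varepsilon$, mix the two policies so that the estimated spend is $m-2\varepsilon$. The true spend lies in $[m-3\varepsilon,m-\varepsilon]$. Averaging the two admissibility inequalities gives value at least $V^*-3\varepsilon/m-2\varepsilon$. ∎

## Appendix B: Proof of Proposition 2

We prove the following by induction on $j\ge1$. A call on a cube $Q$ of height $h\le jh_0$ with correct windows scores at least $|S\cap Q|-j|Q|/q$, except with probability $Ne^{-\Lambda}$. This is clear when $h\le h_0$. Assume $h>h_0$, and put $\nu=1/(4H)\ge Ne^{-\Lambda}$.

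Consider one repetition. For a cell $i$, let $\tau(i)=\mathbf 1\{i\in S\}$, and let $X(i)$ indicate that it has a nominee. For a subcube $Q'$ of height between $1$ and $h-h_0$, let

$$\tau(Q')=|S\cap Q'|-(j-1)|Q'|/q,$$

and let $X(Q')$ be the best score among its calls, or zero if it makes none. Call a cube of height at most $h-h_0$ *saturated* if $\mathbb P(X\ge\tau)\ge\nu$. Call a cell *free* if it lies in no saturated cube. Both properties are deterministic.

**There are few free cells.** A free cell $i$ belongs to $S$. If a fraction $p$ of its window $W_i$ is good, then $(1-p)^M>1-\nu\ge\frac12$. It therefore nominates $a_i^*$ with probability

$$\sum_{l<M}\frac{(1-p)^l}{|W_i|}\ge\frac M{2C_W|Q|}.$$

Suppose this nominee has reached a child of an ancestor $Q'$. Its call at $Q'$ has correct windows and fresh randomness. By induction, it scores at least $\tau(Q')$ with probability at least $1-\nu$.

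The calls for the other children are independent of everything that happened inside this child. Since $Q'$ is not saturated, the probability that any of them reaches $\tau(Q')$ is below $\nu$. Hence the nominee of $i$ reaches height $h-h_0$ with probability at least

$$\frac M{2C_W|Q|}(1-2\nu)^H\ge\frac M{4C_W|Q|}.$$

For different cells in one cube of height $h-h_0$, these events are disjoint. There are $2^{dh_0}$ such cubes, so at most $2^{dh_0}\cdot4C_W|Q|/M\le|Q|/q$ cells are free.

**Saturated cubes supply the score.** The maximal saturated cubes are disjoint, number at most $N$, and cover all other cells. Except with probability $N(1-\nu)^{\Lambda/\nu}\le Ne^{-\Lambda}$, each reaches its threshold in some repetition. Their thresholds sum to at least $|S\cap Q|-|Q|/q-(j-1)|Q|/q$. This completes the induction.

Cubes of equal height run in parallel. The step counts satisfy $k_1=1$ and $k_j\le\lceil4H\Lambda\rceil(1+2^dHk_{j-1})$. Since $H\le2\Lambda$, we get $k_J\le(C\Lambda^3)^J$. ∎

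## Appendix C: Proof of Proposition 3

Rescale the profit $r-\lambda y$ to $[0,1]$, and choose $\pi\in\Pi_\beta$ within $\varepsilon$ of the best profit. Let $p_i$ be the mass of cell $i$, and $\mu_i(\sigma)$ the conditional mean profit of $\sigma$ there.

**Local rules.** Consider the polynomials $p$ in $x-\bar x_i$ of degree less than $\beta$, with coefficients in $\varepsilon\mathbb Z\cap[-1,1]$. One of them is within $C_2\varepsilon$ of $\pi$ on cell $i$, for a constant $C_2$. Let $\Gamma_i$ consist of the rules $\varepsilon\lceil p(x)/\varepsilon+C_2\rceil$, clipped to $[0,1]$. Then $\log|\Gamma_i|\le C\log(1/\varepsilon)$.

There is thus a rule $\bar\pi$ that belongs to $\Gamma_i$ on every cell and satisfies $\pi\le\bar\pi\le\pi+C\varepsilon$. By monotonicity, its profit is at least that of $\pi$ minus $C\varepsilon$.

Let $\Gamma_i(a)$ contain the rules of $\Gamma_i$ that stay within $Cw$ of the guess $a$ on the cell. We choose the constant so that $\bar\pi\in\Gamma_i(a_i^*)$. At each $x$, these rules use at most $K=Cw/\varepsilon$ actions. Note that $KN\le C\varepsilon^{-D}$.

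**Tests.** Given the current policy $\sigma$ and $\Delta\in[\varepsilon,1]$, a test of $(i,a)$ has two stages. Each uses $C\Lambda K/\Delta^2$ customers from cell $i$.

The first stage finds a policy $\sigma'$ within $\Delta$ of the best in $\Gamma_i(a)\cup\{\sigma\}$, except with probability $e^{-\Lambda}$. We treat "follow $\sigma$" as one extra action.

- The batched version logs uniformly and maximizes the importance-weighted estimate. Bernstein's inequality gives the guarantee.
- The sequential version runs Exp4.P and averages the policies it played. With $k$ actions, $t$ rounds and $E$ experts including the uniform one, Exp4.P has regret at most $6\sqrt{kt\log(E/\delta')}$ with probability $1-\delta'$, provided $\log(E/\delta')\le kt$ (Beygelzimer et al. 2011). Azuma's inequality then gives the guarantee.

The second stage plays both policies and estimates $\mu_i(\sigma')-\mu_i(\sigma)$ within $\Delta$. It declares $a$ good if the estimate is at least $2\Delta$. Except with probability $2e^{-\Lambda}$:

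- a good guess supplies an improvement of at least $\Delta$;
- $a_i^*$ is good if $\mathrm{gap}_i:=\mu_i(\bar\pi)-\mu_i(\sigma)\ge4\Delta$.

A sequential test loses at most $C\Delta$ expected profit per customer relative to $\sigma$, hence at most $C\Lambda K/\Delta$ in total.

**Cell masses.** Begin by serving $C\Lambda N/\varepsilon$ customers with the starting policy. By Chernoff's bound, the empirical masses satisfy $p_i/2\le\hat p_i\le2p_i$ whenever $\max(p_i,\hat p_i)\ge\varepsilon/N$, except with probability $Ne^{-\Lambda}$.

**One improvement phase.** Let $L=\lceil\log_2(N/\varepsilon)\rceil$. For each $l=0,\dots,L-1$, run Search with

$$q=2^lJL,\qquad \omega_l=2^l\varepsilon/N,\qquad \Delta_i=\omega_l/\hat p_i .$$

Cells with $\Delta_i\in[\varepsilon,1]$ are *active* and answer queries by tests. Other cells have no good guesses.

Within a search, each pair $(i,a)$ is tested at most once and its answer is reused. Tests use fresh customers, selected by their cell alone. We may therefore draw the outcomes of all possible tests in advance and condition on them, so Proposition 2 applies.

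Let $F_l$ be the set of cells in which search $l$ finds a good guess. Choose $l$ maximizing $\omega_l|F_l|$ and install the policies it found. Active cells have $p_i\ge\hat p_i/2$, so profit rises by at least $\omega_l|F_l|/2$.

To bound this gain, put $\mathrm{Gap}=\sum_ip_i\,\mathrm{gap}_i$. Cells with $\mathrm{gap}_i\le8\varepsilon$ or $\hat p_i\,\mathrm{gap}_i<4\varepsilon/N$ contribute at most $16\varepsilon$. Every other cell satisfies $4\omega_l\le\hat p_i\,\mathrm{gap}_i<8\omega_l$ for exactly one $l$. Let $S_l$ collect these cells. They are active in search $l$, and their true guesses are good. Thus

$$\mathrm{Gap}\le16\varepsilon+16\sum_l\omega_l|S_l|,\qquad \omega_l|F_l|\ge\omega_l|S_l|-\varepsilon/L .$$

The phase therefore gains at least $(\mathrm{Gap}-32\varepsilon)_+/(32L)$. After $\lceil32L\log(1/\varepsilon)\rceil$ phases, $\mathrm{Gap}\le33\varepsilon$.

**Counting customers.** In an active cell, $\Delta_i^{-2}\le\hat p_i/(\omega_l\varepsilon)$. One stage of a step needs at most

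$$CM\Lambda K/\Delta_i^2\le C\,2^{dh_0}L\Lambda KN\varepsilon^{-2}\,\hat p_i$$

customers from that cell. Allot each stage $n_0=C'2^{dh_0}L\Lambda KN\varepsilon^{-2}$ customers, with $C'$ large, and serve the unneeded ones with $\sigma$. Chernoff's bound gives enough arrivals in all active cells, except with probability $Ne^{-\Lambda}$.

There are at most $\Lambda^C$ stages, and $2^{dh_0}\le2^dN^{1/J}$. This gives the sample size $n(\varepsilon)$, after padding. In the batched version, each stage is one campaign. The total failure probability is at most $\Lambda^CN^2e^{-\Lambda}\le\delta$.

In the sequential version, the tests of one step lose at most

$$\sum_iCM\Lambda K/\Delta_i\le CM\Lambda K/\omega_l\le Cn_0\varepsilon$$

relative to the current policy. That policy only improves unless a failure occurs, which proves the last claim. ∎

## Appendix D: Proof of Proposition 4

Let $n_i$ count the samples in cell $i$ with $|y_t-y_0|\le\varepsilon$. By the chain rule, the Kullback–Leibler divergence between the data law under $s$ and the law with $s_i$ flipped is at most $C\varepsilon^2\,\mathbb E_sn_i$.

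Cell $i$ contributes to $G(\hat\pi)$ its sign times a statistic bounded by $\varepsilon\gamma^d$. There are at most $\gamma^{-d}$ cells. Pinsker's inequality and Cauchy–Schwarz give

$$\mathbb EG(\hat\pi)\le C\varepsilon\gamma^d\sum_i\sqrt{\varepsilon^2\,\mathbb En_i}\le C\varepsilon\Big(\gamma^d\varepsilon^2\,\mathbb E\sum_in_i\Big)^{1/2}.$$

Always $\sum_in_i\le n$, which proves the first claim. With one campaign, the law of $(x_t,y_t)_{t\le n}$ does not depend on $y_0$ or the signs. Averaging over $y_0$ yields a value with $\mathbb E\sum_in_i\le Cn\varepsilon$, which proves the second. ∎

## Appendix E: Proofs of Propositions 5 and 6

**Proposition 5.** Fix points $(x_j,y_j)$, $j=0,\dots,d$, above $F$. The linear map $(h,A)\mapsto(h+A\cdot x_j)_j$ has absolute determinant $b^dX$, where

$$X=\big|\det\big((x_j-x_0)/b\big)_{j=1}^d\big| .$$

All the points therefore lie in $\mathcal T$ with probability at most $\min(1,v/X)$, where $v=C\varepsilon^{d+1}b^{-d}$. This bound does not involve the $y_j$. Expanding the power and using the assumption on the marginal gives

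$$\mathbb E\rho(\mathcal T\cap F)^{d+1}\le b^{d(d+1)}\,\mathbb E\min(1,v/X),$$

where the $x_j$ are now independent and uniform in $F$.

The matrix defining $X$ has bounded density and bounded support, so its law is at most $C$ times that of a standard Gaussian matrix. The absolute determinant of the latter is a product of independent chi variables with $1,\dots,d$ degrees of freedom. The first has bounded density, and the others have integrable reciprocals. Hence $\mathbb P(X\le t)\le Ct$, and

$$\mathbb E\min(1,v/X)\le\int_0^1\min(1,Cv/t)\,dt\le Cv\log(1/\varepsilon).\qquad∎$$

**Proposition 6.** For $z=(x,y)$, write $e_z=\psi(y-\kappa h-A\cdot x)$. Partition $\mathbb R^{d+1}$ into unit grid boxes $S$. We first show that

$$\sum_S\sup_S\mu^2\le C\kappa^{-1}\,\mathbb E\omega^2.\tag{3}$$

Choose points $z_S=(x_S,y_S)\in S$ and finitely many nonzero coefficients $\alpha_S$. The law of $(\kappa h,A)$ is at most $C/\kappa$ times the product of Lebesgue measure and a standard Gaussian law. Consequently

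$$\mathbb E\Big(\sum_S\alpha_Se_{z_S}\Big)^2\le\frac C\kappa\sum_{S,S'}\alpha_S\alpha_{S'}\,(\Psi*\mathcal N_{|x_S-x_{S'}|})(y_S-y_{S'}).$$

Here $\Psi$ is the autocorrelation of $\psi$, the norm is Euclidean, and $\mathcal N_t$ is the centered normal law with standard deviation $t$.

The function $\Psi$ is the $2d$-th derivative of a smooth function supported in $[-2,2]$. For $t\ge1$, move these derivatives onto the normal density. For $t\le1$, use the normal tail. In both cases,

$$|(\Psi*\mathcal N_t)(y)|\le C(1+t)^{-2d-1}\Big(1+\frac{|y|}{1+t}\Big)^{-2}.$$

Summing over a vertical column of boxes at horizontal distance $t$ gives at most $C(1+t)^{-2d}$, which is summable over $\mathbb Z^d$. The symmetric matrix above thus has bounded absolute row sums, and

$$\mathbb E\Big(\sum_S\alpha_Se_{z_S}\Big)^2\le C\kappa^{-1}\sum_S\alpha_S^2 .$$

Since $\sum_S\alpha_S\mu(z_S)=\mathbb E[\omega\sum_S\alpha_Se_{z_S}]$, Cauchy–Schwarz and duality give (3).

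By (3), boxes with $\nu(S)\le\tau$ contribute at most $C\kappa^{-1}\tau\,\mathbb E\omega^2$ to $\int\mu^2d\nu$.

For the remaining boxes, we use $\mathbb P(e_z\ne0)\le1/\kappa$, which gives $\mu(z)^2\le\kappa^{-1}\|\omega\|_\infty^2\,\mathbb P(e_z\ne0)$. A box that meets $\{z:e_z\ne0\}$ lies inside $\mathcal T$. Also $\nu(S)\le\tau^{-d}\nu(S)^{d+1}$ for these boxes. They therefore contribute at most

$$\kappa^{-1}\|\omega\|_\infty^2\,\tau^{-d}\,\mathbb E\sum_{S\subset\mathcal T}\nu(S)^{d+1}.$$

Grouping boxes by the cube $F$ below them completes the proof. ∎

## Appendix F: Proof of Proposition 7

Put $k=d+1$, $a=R^{-d}$ and $\Lambda=\log(1/\varepsilon)$. Since $\beta\ge\theta\ge1$ and $J\ge3d$, we have $\varepsilon\le\gamma\le a^3$. Write $z_t=(x_t,y_t)$ and

$$\mathcal T=\{(x,y):x\text{ lies in a core},\ |y-\pi_0(x)|\le(d+2)\varepsilon\}.$$

We identify $\rho_t$ with the conditional law of $z_t$ given the past, and $\hat\pi$ with the joint law it induces. Both have uniform $x$-marginal. The learner's seed counts as part of the data.

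Let $\mathbb P_0$ be the *null law*. Under it, the hidden variables follow their prior and the $\xi_t$ are fair signs, so the data are independent of the hidden variables.

For $b\le\gamma$, cover each cell $i$ by at most $C(\gamma/b)^d$ cubes $F$ of side $b$. Apply Proposition 5 to the affine function at the root, conditioning on everything else. The hypothesis reads $n\varepsilon^3\le a^3\gamma^{-(d-\theta)}$, and $k(d-\theta)=d(d-1)$. Thus, for every $t$,

$$\sum_{i,F}\mathbb E_0\big(n\varepsilon^2\rho_t(\mathcal T\cap i\cap F)\big)^k\le C\Lambda a^{3k}(b/\gamma)^{d(d-1)}.\tag{4}$$

The plan is to switch off the signal in any node whose likelihood ratio moves noticeably. This keeps posterior weights bounded. We then show that switching off is unlikely to occur at all.

### Step 1: Stopped likelihood ratios

For a node $U$, let $\vartheta_U$ denote the affine functions of its strict ancestors. We define a process $Z_U$ and a stopping time $t_U$, both functions of $\vartheta_U$ and the data alone.

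For a cell $i$, let

$$L_i^\pm(t)=\prod_{t'\le t:\ x_{t'}\in i}\big(1\pm g(z_{t'})\xi_{t'}\big).$$

Let $t_i$ be the first time either product differs from $1$ by at least $a$. Let $Z_i$ and $Y_i$ be $(L_i^++L_i^-)/2$ and $(L_i^+-L_i^-)/2$, both stopped at $t_i$.

For an internal node, average over its own affine function:

$$\tilde Z_U(t)=\mathbb E_{\ell_U}\prod_{U'\text{ child of }U}Z_{U'}(t).$$

Let $t_U$ be the first time $|\tilde Z_U-1|\ge a$, and put $Z_U(t)=\tilde Z_U(t\wedge t_U)$.

Before stopping, a sample in cell $i$ changes $Z_i$ by $\xi_tY_i(t-1)g(z_t)$. Each sample affects at most one child of any node. Unrolling the recursion gives

$$\tilde Z_U(t)-\tilde Z_U(t-1)=\xi_t\,\mu_{U,t}(z_t),\qquad \mu_{U,t}(z)=\mathbb E_U\big[w_{i,t}\,Y_i(t-1)\,g(z)\big]\tag{5}$$

for $z$ above a cell $i\subset U$, and $\mu_{U,t}=0$ elsewhere. Here $\mathbb E_U$ integrates the affine functions of $U$ and its descendants under the prior, with the data held fixed. The weight $w_{i,t}$ is the product, along the path from $U$ to $i$, of the siblings' values $Z(t-1)$ and of indicators that the path nodes below $U$ have not stopped. It depends on $z$ only through $i$.

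For large $R$, induction from the cells upward gives

$$|Z_U-1|\le2a,\qquad |Y_i|\le 2a,\qquad 0\le w_{i,t}\le(1+2a)^{JR^d}\le e^{2J}.\tag{6}$$

Indeed, the bounds at lower levels make every increment at most $e^{2J}\varepsilon\le a$. All these processes are martingales under $\mathbb P_0$.

### Step 2: Cells rarely stop under the null

We use the Burkholder–Rosenthal inequality (Burkholder 1973). A martingale $M$ with $M_0=0$ and predictable variation $\langle M\rangle$ satisfies

$$\mathbb E\max_{t\le n}|M_t|^{2k}\le C\,\mathbb E\langle M\rangle_n^k+C\sum_{t\le n}\mathbb E|M_t-M_{t-1}|^{2k}.$$

Apply it to the stopped processes $L_i^\pm-1$. Their predictable variation is at most $4\varepsilon^2\sum_t\rho_t(\mathcal T\cap i)$. By Jensen's inequality over $t$ and (4) with $b=\gamma$, the first terms sum over cells to at most $C\Lambda a^{3k}$.

Since $\mathbb P_0(z_t\in\mathcal T)\le C\varepsilon$, the second terms sum to at most

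$$Cn\varepsilon^{2k+1}\le Ca^3\gamma^{-d}\varepsilon^{2d}\le Ca^3\gamma^d\le Ca^{3k}.$$

Together with Markov's inequality, this gives

$$\sum_i\mathbb E_0\max_{t\le n}Y_i(t)^{2k}\le C\Lambda a^{3k},\qquad \sum_i\mathbb P_0(t_i\le n)\le C\Lambda a^k.\tag{7}$$

### Step 3: Internal nodes rarely stop under the null

Fix a level whose nodes have side $u\gamma$, and set

$$\kappa=u^\beta,\qquad b=\gamma u^{1-\beta}\le\gamma,\qquad \tau=\kappa u^{-d^2/k}.$$

Consider a node $U$ at this level, a cell $i\subset U$ and a time $t$. Hold fixed the past and all affine functions except $\ell_U$. On cell $i$ we have $\pi_0=\phi+\ell_U$ with $\phi$ fixed. In the coordinates $\tilde x=(x-x_U)/b$ and $\tilde y=(y-\phi(x))/\varepsilon$, on the core,

$$g=\varepsilon\,\psi(\tilde y-\kappa h_U-A_U\cdot\tilde x).$$

Apply Proposition 6 with $\omega=w_{i,t}Y_i(t-1)$. Take $\nu$ to be $n\varepsilon^2\rho_t$, restricted to the core of $i$ and written in the new coordinates. Then integrate the finer affine functions in (5) using Jensen's inequality, and sum over $i$ and $t$. By (6), we obtain $\langle\tilde Z_U\rangle_n\le C(I_U+I'_U)$, where

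$$I_U=\frac\tau\kappa\cdot\frac1n\sum_t\mathbb E_U\sum_{i\subset U}Y_i(t-1)^2,$$

$$I'_U=\frac1{\kappa\tau^d}\cdot\frac1n\sum_t\mathbb E_U\sum_{i\subset U}\sum_F\big(n\varepsilon^2\rho_t(\mathcal T\cap i\cap F)\big)^k .$$

The cubes $F$ have side $b$.

The node $U$ contains at most $u^d$ cells, so Hölder's inequality gives $(\sum_iY_i^2)^k\le u^{d^2}\sum_iY_i^{2k}$. The factor $u^{d^2}$ cancels against $(\tau/\kappa)^k$. By Jensen's inequality and (7), summing over the nodes of this level,

$$\sum_U\mathbb E_0I_U^k\le C\Lambda a^{3k}.$$

For the other term, (4) gives

$$\sum_U\mathbb E_0I'_U\le C\Lambda a^{3k}u^{e(\beta)},\qquad e(\beta)=-k\beta+\frac{d^3}k-(\beta-1)d(d-1).$$

The function $e$ is decreasing, and

$$e(\theta)=-2d+\frac{d^3-d(d-1)^2}{d+1}=-\frac{3d}{d+1}<0 .$$

Hence $u^{e(\beta)}\le1$. Put $v=a^2/(4k\Lambda)$. Markov's inequality, applied to $I_U^k$ and to $I_U'$, now gives

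$$\sum_U\mathbb P_0\big(\langle\tilde Z_U\rangle_n>v\big)\le C\Lambda^{k+1}a^k .$$

Freedman's inequality (Freedman 1975) states that a martingale started at zero, with increments bounded by $c'$, satisfies

$$\mathbb P\big(\max_{t\le n}|M_t|\ge a,\ \langle M\rangle_n\le v\big)\le2\exp\Big(-\frac{a^2}{2v+2c'a/3}\Big).$$

Here $c'\le Ca^3$, so for large $R$ the right side is at most $2e^{-a^2/(4v)}=2\varepsilon^{d+1}$. The tree has at most $C\varepsilon^{-d}$ nodes and $J$ internal levels, and $\Lambda=O(\log R)$. Including the cells by (7), we conclude that

$$\sum_{\text{all nodes }U}\mathbb P_0(t_U\le n)=o(1).\tag{8}$$

### Step 4: Change of measure

Define the *stopped model* $\mathbb P_1$ as the true model with one change. Once a node stops, all later samples in that node have fair signs. Stopping times are computed from the data and the true $\vartheta_U$.

Let $\bar t_U$ be the minimum of $n$ and the stopping times of $U$ and its ancestors. Then

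$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_iL_i^{s_i}(\bar t_i).$$

Integrate the factors belonging to cells in $U$ over all hidden variables attached to $U$ and its descendants. We claim the result is $Z_U(\bar t_U)$. For a cell, this is the average over its sign. For an internal node, induction gives

$$\mathbb E_{\ell_U}\prod_{U'}Z_{U'}(\bar t_{U'})=\mathbb E_{\ell_U}\prod_{U'}Z_{U'}(\bar t_U)=Z_U(\bar t_U).$$

The first equality holds because each $Z_{U'}$ is already stopped at $t_{U'}$. The second holds because $\bar t_U\le t_U$ and $\bar t_U$ does not depend on $\ell_U$.

Now integrate every hidden variable except $\vartheta_U$. What remains is one factor $Z$ for $U$ and one for each sibling along the path from the root to $U$. By (6), the joint law of $\vartheta_U$ and the data under $\mathbb P_1$ is at most $e^{2J}$ times their joint law under $\mathbb P_0$.

This has two consequences. First, by (8),

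$$\mathbb P_1(\text{some node stops by time }n)\le e^{2J}\sum_U\mathbb P_0(t_U\le n)=o(1).$$

The true and stopped models can be coupled to agree until the first stop. Their total variation distance is therefore $o(1)$.

Second, $\mathcal T\cap i$ depends only on $\vartheta_i$, so

$$\mathbb E_1\hat\pi(\mathcal T)=\sum_i\mathbb E_1\hat\pi(\mathcal T\cap i)\le e^{2J}\,\mathbb E_0\hat\pi(\mathcal T)\le C\varepsilon .$$

Thus $\mathbb E\hat\pi(\mathcal T)=o(1)$ in the true model. Since $G(\hat\pi)\le\varepsilon\,\hat\pi(\mathcal T)$, the proposition follows. ∎

## Appendix G: Proof of Theorem 1

The admissible values of $\varepsilon$ in Sections 5 and 6 have bounded consecutive ratios. It therefore suffices to work with those values, up to constant factors in the accuracy.

**Upper bound in (b).** Choose $J$ with $d/(\beta J)<\eta$. Use Proposition 3 with $\delta=\varepsilon^2$ inside Proposition 1. Estimate each spend from the features of $C\varepsilon^{-2}\log(1/\varepsilon)$ fresh customers. With probability at least $1-\varepsilon$, the output satisfies $B\le m-\varepsilon$ and $V\ge V^*-C\varepsilon$. The procedure is therefore $C\varepsilon$-accurate.

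**Upper bound in (a).** Log uniformly on $(\varepsilon\mathbb Z\cap[0,1])\cup\{1\}$. In each cell, choose the rule of $\Gamma_i$ with the best importance-weighted profit. Put $\Lambda=C\log(1/\varepsilon)$, and apply Chernoff's bound to the cell counts and Bernstein's inequality to value and spend separately. With probability at least $1-\varepsilon^2$, the loss in each cell $i$ is at most $C\sqrt{\Lambda/(\varepsilon np_i)}$, simultaneously for all $\lambda\le1/m$. This bound is trivial when $\varepsilon np_i\le\Lambda$.

The total loss is at most $C\sqrt{\Lambda N/(\varepsilon n)}$, which is $O(\varepsilon)$ for $n=\lceil\Lambda N\varepsilon^{-3}\rceil$. Proposition 1 can reuse this batch. Its spend estimates require only additional features, so one campaign suffices.

**Upper bound in (c).** Run the sequential version of Proposition 3 for $H=1,2,\dots$, with $\delta=1/T$ and $\Lambda=C\log T$. Start each run from the previous output. When the next run no longer fits within the horizon, play the last output.

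A run at accuracy $\varepsilon$ starts from a policy with expected shortfall $O(\varepsilon)$, so its regret is $O(\varepsilon\,n(\varepsilon))$. These terms grow geometrically. The total regret is thus $O(T\varepsilon_*)$, where the last accuracy satisfies

$$\varepsilon_*\le C\Lambda^CT^{-1/(2+D+d/(\beta J))}.$$

Taking $J$ large proves the bound.

**Lower bounds.** Mix $\pi_s$ with the constant rule $0$ or $1$ so that the spend is exactly $m$. The weight on $\pi_s$ is at least $1/2$, and both constant rules have zero gain. By (1) and (2),

$$V^*\ge\tfrac14+\tfrac m2+\tfrac{c_1\varepsilon}8 .$$

A procedure with $\mathbb EB(\hat\pi)\le m$ and $\mathbb EG(\hat\pi)\le c_1\varepsilon/4$ therefore falls short of $V^*$ by at least $c_1\varepsilon/16$ on some instance.

Proposition 4 now proves the lower bound in (a). It also proves the one in (b) when $\beta\le\theta$, since then $D=d/\beta$. When $\beta>\theta$, we have $2+D=3+(d-\theta)/\beta$, and Proposition 7 applies to every

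$$n\le c\,\varepsilon^{-2-D+3d/(\beta J)}.$$

Taking $J$ large proves (b).

For (c), let $\lambda=1/2$, so that profit equals $\frac14+\frac14G$ by (1). Apply the same propositions with $n=T$ to the averaged logging policy $\hat\pi=T^{-1}\sum_t\rho_t$. They give $\mathrm{Reg}_T\ge3c_1T\varepsilon/16$ on some instance whenever $T\le c\,\varepsilon^{-2-D+3d/(\beta J)}$. Choosing $J$ large and then the largest admissible $\varepsilon$ satisfying this condition completes the proof. ∎
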